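# Differential gene expression analysis with an unspecified symmetric null: identifiability and stability of mixtures with a skew-normal scale mixture alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oh and McLachlan (2026) model gene-level $z$-scores as a mixture of a standard normal null and a skew-normal scale mixture with location $\mu$, shape $\lambda$ and an unspecified scale distribution. Their identifiability theorem rests on a linear independence assumption. We remove that assumption and allow the null to be any unknown distribution symmetric about zero. All parameters, including the null, are identifiable whenever $\mu\ne0$. When $\mu\lambda>0$, the errors in the null proportion, location, shape and both component distributions are bounded by a constant times the error in the mixture distribution. This bound can fail for every pair with $\mu\lambda\le0$. It yields root-$N$ estimation without moment, support or smoothness conditions. For the standard normal null we also determine the exponents on the boundary $\lambda=0$.

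***Keywords:*** Differential gene expression, Empirical null, Identifiability, Minimum distance estimation, Semiparametric mixture models

## 1 Introduction

A standard way to screen many genes is to reduce each one to a $z$-score and to model the scores by
$$F=pF_0+(1-p)F_1. \tag{1}$$
Here $p$ is the proportion of null genes, $F_0$ is the null distribution and $F_1$ is the alternative (Efron, 2004; McLachlan et al., 2006). False discovery rates depend on the two terms of (1) separately, so the data must determine the decomposition.

Oh and McLachlan (2026) take $F_0$ to be standard normal and $F_1$ to be a skew-normal scale mixture (SNSM) with location $\mu>0$, shape $\lambda\ge0$ and an unspecified scale distribution $G$. Their Theorem 1 states that $(p,\mu,\lambda,G)$ is identifiable under an Assumption (A1). They propose a nonparametric symmetric null as a problem for future work.

Assumption (A1) requires the null density and any finitely many alternative densities to be linearly independent. The alternative density is affine in $G$, so (A1) fails as soon as two distinct scale distributions and their average are allowed. Their proof uses only the weaker property that the null density lies outside the span of the alternatives, but that property is also assumed there.

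We prove identifiability with no such assumption, in the larger model where $F_0$ is known only to be symmetric about zero. We then ask whether the decomposition depends on $F$ in a Lipschitz way. The signs of $\mu$ and $\lambda$ play no role in identifiability, but they decide this second question: the Lipschitz bound holds for all $F_0$ and $G$ exactly when $\mu\lambda>0$. In that case, not knowing the null costs nothing in the rate of estimation.

Section 2 reviews earlier work and the formulas we use. Section 3 states the results, and Section 4 lists what remains open. The proofs of the theorems are in the appendices.

## 2 Literature Review

### 2.1 Two-Component Mixture Model

Bordes et al. (2006) studied (1) with one known component and one component symmetric about an unknown point. Bordes and Vandekerkhove (2010) obtained asymptotically normal estimators, and Hohmann and Holzmann (2013) allowed the known component an unknown location. Hunter et al. (2007) and Butucea and Vandekerkhove (2014) treated mixtures of translates of a single unknown symmetric distribution. As in the latter paper, we eliminate a symmetric unknown by taking the imaginary part of a Fourier transform.

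Arias-Castro and Jiang (2021) allow an arbitrary symmetric null and an unrestricted alternative. Then $p$ is not identifiable, and they estimate the largest weight that a symmetric component can have.

Jain et al. (2019) proved identifiability for two parametric skew-normal components, one of them known, under a separation condition on their parameters. Xiang et al. (2016) treated up to three normal scale mixture components with a common scale distribution. Oh, Lachos and Seo (2026) allow any number of normal scale mixture components with different scale distributions. They assume that the ratio of the characteristic functions of any two distinct centered components tends to zero or infinity. None of these results covers a skewed component with unrestricted $G$, even when the null is known.

### 2.2 Semiparametric Skew-Normal Scale Mixture Distribution

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The skew-normal density (Azzalini, 1985) and the SNSM density (Branco and Dey, 2001) are
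$$f_{\rm SN}(z;\mu,\lambda,\sigma)=\frac2\sigma\phi\Big(\frac{z-\mu}\sigma\Big)\Phi\Big(\lambda\frac{z-\mu}\sigma\Big),\qquad f_1(z)=\int f_{\rm SN}(z;\mu,\lambda,\sigma)\,dG(\sigma). \tag{2}$$

Put $\theta=\arctan\lambda$. If $U_1,U_2$ are independent standard normal variables, then
$$X_\theta=|U_1|\sin\theta+U_2\cos\theta \tag{3}$$
has density $f_{\rm SN}(\cdot\,;0,\lambda,1)$ (Henze, 1986). Azzalini's expression for its distribution function through Owen's function reads
$$\Pr(X_\theta\le x)=\Phi(x)-\frac1\pi\int_0^\theta e^{-x^2/(2\cos^2\alpha)}\,d\alpha. \tag{4}$$
We also use the formula of Craig (1991):
$$\Phi(-x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\beta)}\,d\beta,\qquad x\ge0. \tag{5}$$

## 3 Proposed Method

### 3.1 Model Setup

A parameter is a tuple $\eta=(p,F_0,\mu,\lambda,G)$, where

- $p\in[0,1]$ is the null proportion;
- $F_0$ is any probability distribution symmetric about zero, possibly with atoms;
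- $\mu\in\mathbb R$ and $\lambda\in\mathbb R$ are the location and shape of the alternative;
- $G$ is any probability distribution on $(0,\infty)$.

Let $F_\eta$ be the mixture (1) in which $F_1$ has density (2). We identify distribution functions with measures.

**Theorem 1.** *Let $0<p<1$ and $\mu\neq0$. If $F_{\tilde\eta}=F_\eta$ for any parameter $\tilde\eta$, then*
$$(\tilde p,\tilde F_0,\tilde\mu,\tilde\lambda,\tilde G)=(p,F_0,\mu,\lambda,G).$$
*Moreover, if $F_{\eta_n}\to F_\eta$ weakly, then $(p_n,\mu_n,\lambda_n)\to(p,\mu,\lambda)$, and $F_{0,n}\to F_0$ and $G_n\to G$ weakly.*

*Proof.* See Appendix A. ∎

**Remark 1.** The special case $F_0=\tilde F_0=\Phi$, $\mu,\tilde\mu>0$ and $\lambda,\tilde\lambda\ge0$ is the conclusion of Theorem 1 of Oh and McLachlan (2026), now without (A1).

**Remark 2.** The condition $\mu\ne0$ cannot be dropped, even when $\lambda>0$. Appendix A ends with an example. The center of the null must also be known, because
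$$\tfrac13\mathcal N(0,1)+\tfrac23\mathcal N(2,1)=\tfrac23\big\{\tfrac12\mathcal N(0,1)+\tfrac12\mathcal N(2,1)\big\}+\tfrac13\mathcal N(2,1),$$
and the distribution in braces is symmetric about 1.

For a finite signed measure $\nu$, let $\|\nu\|$ be the supremum of $|\nu(I)|$ over all intervals $I$. It lies between the Kolmogorov norm and twice that norm. Put
$$d(\tilde\eta,\eta)=|\tilde p-p|+|\tilde\mu-\mu|+|\tilde\lambda-\lambda|+\|\tilde F_0-F_0\|+\|\tilde F_1-F_1\|.$$
We call the model *stable at $\eta$* if there are $K,\varepsilon>0$ such that every parameter $\tilde\eta$ with $\|F_{\tilde\eta}-F_\eta\|\le\varepsilon$ satisfies
$$d(\tilde\eta,\eta)\le K\,\|F_{\tilde\eta}-F_\eta\|.$$

**Theorem 2.** *Let $0<p<1$.*

*(i) If $\mu\lambda>0$, the model is stable at $\eta$, whatever $F_0$ and $G$ are.*

*(ii) If $\mu\lambda\le0$, $F_0$ has a positive density and $G$ has full support, the model is not stable at $\eta$.*

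*Proof.* See Appendix B. ∎

Part (ii) applies, for example, to a normal null with a skew-$t$ alternative.

Call the set of parameters with $F_0=\Phi$, $0<p<1$, $\mu>0$ and $\lambda\ge0$ the *normal-null model*. This is the model of Oh and McLachlan (2026). Theorem 2 covers it except on the boundary $\lambda=0$, which the next result includes.

**Theorem 3.** *Let $\eta$ belong to the normal-null model. Put $r=3$ if $F_1$ is a normal distribution, and $r=1$ otherwise. There are $K,\varepsilon>0$ such that every $\tilde\eta$ in the normal-null model with $\|F_{\tilde\eta}-F_\eta\|\le\varepsilon$ satisfies*
$$|\tilde p-p|+\|\tilde F_1-F_1\|+|\tilde\mu-\mu|^r+|\tilde\lambda-\lambda|^r\le K\,\|F_{\tilde\eta}-F_\eta\|.$$
*When $F_1$ is normal, the exponent 3 cannot be lowered for either $\mu$ or $\lambda$.*

*Proof.* See Appendix C. ∎

**Remark 3.** The exponent 3 is the known singularity of the parametric skew-normal family at normality; see Hallin and Ley (2014). Theorem 3 shows that an unknown $G$ and an unknown $p$ do not worsen it.

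### 3.2 Minimum Distance Estimation

Let $\mathbb F_N$ be the empirical distribution of $N$ independent observations from $F_\eta$. Let $\hat\eta$ be any estimator with
$$\|F_{\hat\eta}-\mathbb F_N\|\le\inf_{\tilde\eta}\|F_{\tilde\eta}-\mathbb F_N\|+N^{-1}.$$

**Corollary 1.** *Let $0<p<1$ and $\mu\ne0$.*

*(i) Almost surely, $\hat\eta\to\eta$ in the sense of Theorem 1.*

*(ii) If $\mu\lambda>0$, then $d(\hat\eta,\eta)=O_P(N^{-1/2})$.*

*(iii) Suppose that $\eta$ lies in the normal-null model and that the minimization is restricted to that model. Then $\hat p$ and $\hat F_1$ have errors $O_P(N^{-1/2})$, and $\hat\mu$ and $\hat\lambda$ have errors $O_P(N^{-1/(2r)})$.*

*Proof.* The triangle inequality gives $\|F_{\hat\eta}-F_\eta\|\le2\|\mathbb F_N-F_\eta\|+N^{-1}$. By Massart (1990), $\Pr(\|\mathbb F_N-F_\eta\|>2y)\le2e^{-2Ny^2}$ for $y>0$. Now apply Theorems 1–3. ∎

The rate in (ii) is optimal for $p$, since it cannot be improved even when the component labels are observed. Independence enters only through the bound on $\|\mathbb F_N-F_\eta\|$, so any such bound for dependent genes can be used instead.

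## 4 Discussion

An SNSM alternative with nonzero location can be separated from every null that is symmetric about zero. When its shift and skewness point the same way, both components can be estimated at the parametric rate. The same rate then holds for the tail-area false discovery rate $pF_0(z,\infty)/F(z,\infty)$ at each fixed $z$.

Three questions remain. The constants in Theorems 2 and 3 depend on $\eta$ and are not explicit. Theorem 2(ii) excludes a Lipschitz bound but does not determine the best statistical rate when $\mu\lambda\le0$. Finally, our rates concern minimum distance estimation; we have not studied its computation or the rate of maximum likelihood.

## Appendix A: Proof of Theorem 1

Throughout, "symmetric" means symmetric about zero, and $K$ is a constant that may change from line to line.

For $|\theta|\le\pi/2$ and a finite positive measure $H$ on $[0,\infty)$, let $Q_{\mu,\theta,H}$ be the mixture, with respect to $H(d\sigma)$, of the laws of $\mu+\sigma X_\theta$. Thus $(1-p)F_1=Q_{\mu,\theta,H}$ with $H=(1-p)G$. The values $\theta=\pm\pi/2$ and $\sigma=0$ are included for taking limits. The reflection $z\mapsto-z$ sends $Q_{\mu,\theta,H}$ to $Q_{-\mu,-\theta,H}$.

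### A.1 Two identities

We have $E\sin(s|U_1|)=\sqrt{2/\pi}\,e^{-s^2/2}\int_0^se^{y^2/2}dy$. By (3), the Fourier transform of $Q=Q_{\mu,\theta,H}$ at $t>0$ is therefore $e^{i\mu t}\{R(t)+itB(t)\}$, where
$$R(t)=\int e^{-\sigma^2t^2/2}dH,\qquad B(t)=\sqrt{\frac2\pi}\int\!\!\int_0^\theta\sigma\cos\alpha\;e^{-\sigma^2t^2\cos^2\alpha/2}\,d\alpha\,dH. \tag{6}$$
Define $Tf(t)=\int_0^\infty f(\sqrt{t^2+y^2})\,dy$. If $H\{0\}=0$, a Gaussian integral in $y$ gives
$$TB(t)=\int_0^\theta R(t\cos\alpha)\,d\alpha. \tag{7}$$

Next let $H\{0\}=0$ and $0\le\lambda<\infty$. Let $q$ be the density of $Q$. Its even part about $\mu$ is
$$q_e(x)=\tfrac12\{q(\mu+x)+q(\mu-x)\}=\int\sigma^{-1}\phi(x/\sigma)\,dH\le K/|x|.$$
Let $\beta$ be uniform on $(0,\pi/2)$, and put
$$C=(1+\lambda^2/\sin^2\beta)^{1/2},\qquad\rho=\cos\theta,\qquad\text{so that }C\ge1/\rho.$$
By (5), $2\phi(x)\Phi(-\lambda x)=E\phi(Cx)$ for $x>0$. Hence $q(\mu-x)=Eq_e(Cx)$, that is,
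$$\mathcal Lq=0,\qquad\text{where }\ \mathcal Lg(x)=g(\mu-x)-\tfrac12E\{g(\mu-Cx)+g(\mu+Cx)\},\quad x>0. \tag{8}$$
The operator $\mathcal L$ depends on $(\mu,\lambda)$ but not on $H$.

### A.2 Uniqueness

**Lemma 1.** *Let $\mu\neq0$, $|\theta|<\pi/2$, $H\neq0$ and $H\{0\}=0$. Let $(\tilde\mu,\tilde\theta,\tilde H)$ be arbitrary. If $Q_{\mu,\theta,H}-Q_{\tilde\mu,\tilde\theta,\tilde H}$ is symmetric, then $(\tilde\mu,\tilde\theta,\tilde H)=(\mu,\theta,H)$.*

*Proof.* The imaginary parts of the two Fourier transforms agree:
$$J(t):=R(t)\sin\mu t+tB(t)\cos\mu t=\tilde R(t)\sin\tilde\mu t+t\tilde B(t)\cos\tilde\mu t,\qquad t>0. \tag{9}$$

*Step 1: location.* At the zeros of $\cos\mu t$, the function $J$ takes both signs. Since $\tilde B$ does not change sign, $\tilde\mu\ne0$ and $\tilde H\ne0$. The rest of this step uses only that $R,\tilde R>0$ and that $B,\tilde B$ do not change sign. After exchanging roles and reflecting, we may assume that $\mu>0$ and that $r=\tilde\mu/\mu$ has $|r|\ge1$.

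Let $I=(0,\pi/2]$ if $\theta\ge0$ and $I=[\pi/2,\pi)$ if $\theta<0$. Define $\tilde I$ likewise. For an integer $k$, (9) gives $(-1)^kJ(t)>0$ whenever $\mu t\in I+k\pi$ or $\tilde\mu t\in\tilde I+k\pi$. So there can be no $s\in I$, $\tilde s\in\tilde I$ and integer $k\ge0$ with
$$(r-1)k\pi\equiv\tilde s+\pi-rs\pmod{2\pi},$$
since $J$ would then have both signs at $t=(s+k\pi)/\mu$. We exhibit such a triple whenever $r\ne1$.

- Suppose that $r$ is not an odd integer. Modulo $2\pi$, the left side ranges over a nontrivial finite subgroup of the circle or a dense subset. The right side ranges over an interval of length $(1+|r|)\pi/2>\pi$. These two sets meet.
- If $r\equiv3\pmod4$, take $k=0$ and $s=\tilde s=\pi/2$.
- If $r\equiv1\pmod4$ and $r\ne1$, then $|r|\ge3$. Take $k=0$, $\tilde s=\pi/2$ and $s=\pi/2\pm\pi/|r|$, with the sign for which $s\in I$.

Thus $\tilde\mu=\mu$.

*Step 2: shape.* Put $h=\pi/|\mu|$. By (9),
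$$R=\tilde R\ \text{ at }(k+\tfrac12)h,\qquad B=\tilde B\ \text{ at }kh,\qquad k=1,2,\dots$$
Letting $k\to\infty$ in the first equality gives $\tilde H\{0\}=0$. The second then shows that $\theta$ and $\tilde\theta$ have the same sign or are both zero. If they differ, we may reflect and exchange roles so that $0<\tilde\theta<\theta\le\pi/2$. All four functions are now positive and decreasing. For fixed $c>1$ and large $t$, the interval $[t,ct]$ meets both progressions, so
$$B(ct)\le\tilde B(t),\qquad\tilde R(ct)\le R(t). \tag{10}$$

Put $\delta=(\theta-\tilde\theta)/2$ and $\kappa=(\theta-\delta)/\tilde\theta>1$. Choose $c\in(1,\kappa)$ with $c^2\cos\delta\le1$. For $0\le\alpha\le\tilde\theta$,
$$c\cos(\delta+\kappa\alpha)\le c\cos\delta\cos\alpha\le c^{-1}\cos\alpha.$$
The substitution $\alpha\mapsto\delta+\kappa\alpha$, together with (7) and (10), gives for large $t$
$$\begin{aligned}
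\frac\kappa c\int_0^{\tilde\theta}R\Big(\frac{t\cos\alpha}c\Big)d\alpha
&\le\frac1c\int_0^\theta R(ct\cos\alpha)\,d\alpha=\int_0^\infty B\big(c\sqrt{t^2+y^2}\big)\,dy\\
&\le T\tilde B(t)=\int_0^{\tilde\theta}\tilde R(t\cos\alpha)\,d\alpha\le\int_0^{\tilde\theta}R\Big(\frac{t\cos\alpha}c\Big)d\alpha.
\end{aligned}$$
This contradicts $\kappa>c$. Hence $\tilde\theta=\theta$.

*Step 3: scale measure.* If $\theta=0$, then (9) gives $R=\tilde R$, and $H=\tilde H$ by uniqueness of Laplace transforms.

Otherwise reflect so that $\theta>0$. The difference $g=q-\tilde q$ satisfies $\mathcal Lg=0$. On $|z|>|\mu|$ it is continuous and even, and it tends to zero at infinity. Put $M(y)=\sup_{|z|\ge y}|g(z)|$. For $z\ge y>|\mu|$, formula (8) with $x=z+\mu$ expresses $g(z)=g(-z)$ as an average of the values $g(\mu\pm Cx)$. For large $y$,
$$|\mu\pm Cx|\ge(y-|\mu|)/\rho-|\mu|\ge y+1.$$
Hence $M(y)\le M(y+1)\le M(y+2)\le\cdots$, which forces $M(y)=0$. Taking even parts about $\mu$ gives $\int\sigma^{-1}\phi(x/\sigma)\,d(H-\tilde H)=0$ for all large $x$. Uniqueness of Laplace transforms yields $H=\tilde H$. ∎

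If $F_{\tilde\eta}=F_\eta$, then $Q-\tilde Q=\tilde p\tilde F_0-pF_0$ is symmetric. Lemma 1 identifies $\mu$, $\lambda$ and $H$. These determine $p$ and $G$, and then $F_0$.

### A.3 Continuity

Suppose that $F_{\eta_n}\to F_\eta$ weakly. The measures $Q_n=Q_{\mu_n,\theta_n,H_n}\le F_{\eta_n}$ are tight. The density of $X_\theta$ is less than 1, so $H_n(4M,\infty)\le2Q_n\{|z|>M\}$ for every $M>0$. Thus $(H_n)$ is tight on $[0,\infty)$.

Every subsequence has a further subsequence along which $Q_n\to Q^*$, $H_n\to\tilde H$ and $\theta_n\to\tilde\theta$. The measure $F_\eta-Q^*$ is a limit of symmetric measures, so $Q-Q^*$ is symmetric. Since $Q$ is not symmetric, $Q^*\ne0$. This and the tightness of $(H_n)$ force $(\mu_n)$ to be bounded, so we may assume $\mu_n\to\tilde\mu$. By (3), $Q^*=Q_{\tilde\mu,\tilde\theta,\tilde H}$, and Lemma 1 gives $(\tilde\mu,\tilde\theta,\tilde H)=(\mu,\theta,H)$.

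Hence $p_n$, $\mu_n$, $\lambda_n$ and $G_n$ converge as claimed, and so does $F_{0,n}=(F_{\eta_n}-Q_n)/p_n$. ∎

*Example for Remark 2.* Take $\mu=\tilde\mu=0$ and $0<\theta<\tilde\theta<\pi/2$. Let $H$ and $\tilde H$ be the images under the cosine of Lebesgue measure on $(0,\tilde\theta)$ and $(0,\theta)$ respectively, both divided by $\theta+\tilde\theta$. Then $B=\tilde B$ by (6). Therefore
$$Q_{0,0,\tilde H}+Q_{0,\theta,H}=Q_{0,0,H}+Q_{0,\tilde\theta,\tilde H},$$
and these are two different decompositions of one probability distribution.

## Appendix B: Proof of Theorem 2

We first reduce part (i) to a linear problem by normalizing a sequence that violates the bound. This device is standard for finite mixtures (Chen, 1995). The main work is to show that the linear problem has only the zero solution.

### B.1 Reduction to a linear problem

By reflection, assume $\mu>0$ and $\lambda>0$. For a finite signed measure $\nu$ and $x>0$, put
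$$L\nu(x)=\nu(-\infty,\mu-x)-\tfrac12E\big[C^{-1}\nu\{|z-\mu|>Cx\}\big].$$
Then $|L\nu|\le2\|\nu\|$. If $\nu$ has density $g$, then $L\nu(x)=\int_x^\infty\mathcal Lg$, and we also write this as $Lg(x)$. By (8), $L$ annihilates $Q_{\mu,\theta,H'}$ for every finite $H'$ on $(0,\infty)$.

If $\nu$ is symmetric and $Y(x)=\nu(x-\mu,\infty)$, then
$$L\nu=Y-PY,\qquad PY(x)=\tfrac12E\big[C^{-1}\{Y(Cx)+Y(Cx+2\mu)\}\big]. \tag{11}$$
For each $x_0>0$, the operator $P$ has norm at most $\rho<1$ on the bounded functions on $[x_0,\infty)$.

Suppose that stability fails. Then there are $\eta_n$ with $\varepsilon_n=\|F_{\eta_n}-F_\eta\|\to0$ and $d(\eta_n,\eta)>n\varepsilon_n$. By Theorem 1, $p_n\to p$ and
$$\Delta_n=|\mu_n-\mu|+|\theta_n-\theta|\to0.$$
Let $L_n$ and $P_n$ be the operators for $(\mu_n,\theta_n)$. Put $\nu_n=pF_0-p_nF_{0,n}$ and $Q_n'=Q_{\mu_n,\theta_n,H}$. Since $L_n$ annihilates both $Q_n$ and $Q_n'$,
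$$L_n\nu_n=L_n(Q_n'-Q)-L_n(F_{\eta_n}-F_\eta). \tag{12}$$

By (4), the derivatives of $Q(-\infty,z]$ with respect to $\mu$ and $\theta$ are $-q(z)$ and $-W(z-\mu)$ for $z\neq\mu$, where
$$W(x)=\frac1\pi\int e^{-x^2/(2\sigma^2\rho^2)}\,dH.$$
Away from $z=\mu$, both are jointly continuous in $(z-\mu,\theta)$ and vanish at infinity uniformly in $\theta$. Hence, uniformly on $|z-\mu|\ge x_0$,
$$(Q_n'-Q)(-\infty,z]=-(\mu_n-\mu)q(z)-(\theta_n-\theta)W(z-\mu)+o(\Delta_n). \tag{13}$$

Let $Y_n(x)=\nu_n(x-\mu_n,\infty)$. By (11), $Y_n=\sum_{j\ge0}P_n^jL_n\nu_n$. So (12) and (13) give $|Y_n|\le K(\varepsilon_n+\Delta_n)$ on $[\mu/2,\infty)$. Since $\nu_n$ is symmetric and $\mu_n>\mu/2$ eventually, $\|\nu_n\|\le K(\varepsilon_n+\Delta_n)$. Also $|p_n-p|\le\|\nu_n\|$ and $\|Q_n-Q\|\le\varepsilon_n+\|\nu_n\|$. Therefore $d(\eta_n,\eta)\le K(\varepsilon_n+\Delta_n)$, and so $\varepsilon_n=o(\Delta_n)$.

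Pass to a subsequence along which $(\mu_n-\mu,\theta_n-\theta)/\Delta_n\to(a,b)\ne(0,0)$. By (12), (13) and dominated convergence, $L_n\nu_n(x_n)/\Delta_n\to\omega(x)$ whenever $x_n\to x>0$. Here
$$\omega=-aV-bW,\qquad V(x)=q(\mu-x)+E\big[C^{-1}\{q_e(Cx)-q(\mu-Cx)\}\big]\ge q(\mu-x). \tag{14}$$
The functions $L_n\nu_n/\Delta_n$ are eventually uniformly bounded on each $[x_0,\infty)$. Dominated convergence in each term of the geometric series gives
$$Y_n(x_n)/\Delta_n\to Y(x),\qquad Y=\sum_{j\ge0}P^j\omega.$$
For all but countably many $z$ with $|z|<\mu_n$, symmetry gives $Y_n(\mu_n+z)+Y_n(\mu_n-z)=\nu_n(\mathbb R)$. As $Y$ is continuous,
$$Y(\mu+z)+Y(\mu-z)\ \text{ is constant on }|z|<\mu. \tag{15}$$

Part (i) therefore follows from the next statement, which is proved in Section B.3.

**Proposition 1.** *Let $\mu,\lambda>0$. If $Y=\sum_{j\ge0}P^j(-aV-bW)$ satisfies (15), then $a=b=0$.*

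### B.2 Two lemmas

For real $v\in L^1(\mathbb R)$, write $\hat v(t)=\int e^{itz}v(z)\,dz=e^{i\mu t}\{R_v(t)+itB_v(t)\}$, with $R_v$ and $B_v$ real.

**Lemma 2.** *Let $\lambda>0$ and $\mu\in\mathbb R$. Every $v\in L^1$ with $\mathcal Lv=0$ lies in the closed linear span of $\{f_{\rm SN}(\cdot\,;\mu,\lambda,\sigma):\sigma>0\}$. The pair $(R_v,B_v)$ satisfies (7), with $T$ read as an improper integral.*

*Proof.* Let $v_e$ be the even part of $v$ about $\mu$. We have $v(\mu-x)=Ev_e(Cx)$ and $v(\mu+x)=2v_e(x)-v(\mu-x)$. Hence $\|v\|_1\le4\int_0^\infty|v_e|$ on the kernel of $\mathcal L$.

The even parts of the skew-normal densities are the centered normal densities. Their span is dense in $L^1(0,\infty)$, because a bounded function orthogonal to all of them vanishes by uniqueness of Laplace transforms. This proves the first claim.

For fixed $t>0$, the integrals $\int_t^M(s^2-t^2)^{-1/2}\sin(xs)\,ds$ are bounded uniformly in $(x,M)$ and converge as $M\to\infty$. Indeed, this holds with $1/s$ in place of $(s^2-t^2)^{-1/2}$, and the difference of the two kernels is integrable. So both sides of (7) are bounded linear functionals of $v\in L^1$, and (7) extends to the closed span. ∎

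Let $\mathcal E$ be the vector space of functions $f$ that are analytic on the sector $\{t\ne0:|\arg t|\le1/8\}$ and satisfy there
$$|t|^k|f(t)|\le e^{Kk^2},\qquad k=1,2,\dots,$$
for some $K=K(f)$. It is closed under multiplication by $t$. Define
$$|f|_k=\sup_{t>0}t^k|f(t)|,\qquad Df(t)=tf'(t),\qquad Af(t)=\int_0^\theta f\Big(\frac{t\cos\alpha}\rho\Big)d\alpha.$$
Note that $|f(c\,\cdot)|_k=c^{-k}|f|_k$. Let $\Lambda=\{t>0:\cos\mu t=0\}$.

**Lemma 3.** *Let $\mu,\lambda>0$ and $f\in\mathcal E$. There is a constant $K$ such that, for all large $k$:*

*(i) $|f|_k\le|f|_{k+1}$ and $|Df|_k\le Kk^2|f|_k$;*

*(ii) $|f|_k\le Kk^2|f\cos\mu t|_k$;*

*(iii) $|DAf+f/\lambda|_k\le K|f|_k/k$;*

*(iv) if $f(t)=t^2\int e^{-yt^2/2}d\tau(y)$ for a positive measure $\tau$ on $(0,\infty)$, then $|f|_k\le K\sup_{t\in\Lambda}t^kf(t)$.*

*Proof.* Assume $f\not\equiv0$. For $k\geq2$, the supremum $|f|_k$ is attained at some $t_k$. Since $f$ is nonzero at arbitrarily large points, $|f|_k^{1/k}\to\infty$. As $|f|_k\le t_k^{k-1}|f|_1$, it follows that $t_k\to\infty$.

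(i) The first claim holds once $t_k\ge1$. For the second, consider $\Psi(\zeta)=e^{k\zeta}f(e^\zeta)$. It is bounded by $e^{Kk^2}$ on $|\operatorname{Im}\zeta|\le1/8$ and by $|f|_k\ge1$ on the real line. By the three-lines theorem, $|\Psi|\le e^K|f|_k$ on $|\operatorname{Im}\zeta|\le1/(8k^2)$. Now apply Cauchy's estimate and $t^kDf(t)=(\Psi'-k\Psi)(\log t)$.

(ii) By (i), the derivative of $t^kf(t)$ is at most $Kk^2|f|_k$ in modulus on $t\ge1$. So $t^k|f(t)|\ge|f|_k/2$ on an interval of length $c/k^2$ starting at $t_k$, for a fixed $c>0$. That interval contains a point where $|\cos\mu t|\ge c'/k^2$, for a fixed $c'>0$.

(iii) Substitute $e^s=\cos\alpha/\rho$. This gives $Af(t)=\int_0^{2s_1}f(te^s)\chi(s)\,ds$, where $2s_1=-\log\rho$ and $\chi(s)=\cot\alpha$. The function $\chi$ is integrable, is smooth on $[0,s_1]$, and has $\chi(0)=1/\lambda$. Integration by parts on $[0,s_1]$ gives
$$DAf(t)+\frac{f(t)}\lambda=\chi(s_1)f(te^{s_1})-\int_0^{s_1}f(te^s)\chi'(s)\,ds+\int_{s_1}^{2s_1}(Df)(te^s)\chi(s)\,ds.$$
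By (i), the norm of the right side is at most $K(k^{-1}+k^2e^{-ks_1})|f|_k$.

(iv) Let $\bar y(t)$ be the mean of the probability measure proportional to $e^{-yt^2/2}d\tau(y)$. It is finite and nonincreasing in $t$. Stationarity at $t_k$ gives $(k+2)/t_k^2=\bar y(t_k)\le\bar y(1)$. Choose $t=ct_k\in\Lambda$ with $1\le c\le1+\pi/(\mu t_k)$. By Jensen's inequality,
$$\frac{t^kf(t)}{|f|_k}\ge\exp\Big[(k+2)\Big\{\log c-\frac{c^2-1}2\Big\}\Big]\ge e^{-(k+2)(c-1)^2}\ge e^{-\pi^2\bar y(1)/\mu^2}.\qquad∎$$

### B.3 Proof of Proposition 1

The function $Y$ describes a perturbation $u$ of the null. We show that (15) forces $u$ to be analytic. If $(a,b)\neq(0,0)$, identity (7) then makes $\hat u(t)\cos\mu t$ close, at high frequencies, to a function of constant sign. This is incompatible with its zeros on $\Lambda$.

*Step 1: analyticity.* Let $\Sigma=\{x\ne0:|\arg x|<\pi/6\}$. On $\Sigma$ we have $\operatorname{Re}x^2\ge|x|^2/2$. So $q_e$ and $W$ are analytic on $\Sigma$, bounded on each set $\Sigma\cap\{|x|\ge x_0\}$, and nonincreasing on $(0,\infty)$. These three properties are preserved by $P$, by $f\mapsto Ef(C\,\cdot)$ and by $f\mapsto E[C^{-1}f(C\,\cdot)]$. Since $q(\mu-x)=Eq_e(Cx)$, formula (14) shows that $\omega$ is a finite linear combination of functions with the three properties. The same is true of $Y$, because its series converges geometrically on each of these sets.

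Define $u(z)=-Y'(\mu+z)$ on $\Sigma-\mu$ and $u(z)=-Y'(\mu-z)$ on $\mu-\Sigma$. By (15), the two definitions agree on $(-\mu,\mu)$, and hence on the convex intersection of the two sectors. On the real line, $u$ is real, even and integrable, and $\int_{x-\mu}^\infty u=Y(x)-Y(\infty)$. We have $Y(\infty)=0$ because $\omega(\infty)=0$. So (11) gives $Lu=\omega$.

Cauchy's estimate gives $|u(z)|\le K/(1+|z|)$ on $|\operatorname{Im}z|\le(\mu+|\operatorname{Re}z|)/2$. For $t>0$, move the integral defining $\hat u(t)$ to the upper boundary of this region. On that contour, $\operatorname{Im}(tz)\ge|t|(\mu+|\operatorname{Re}z|)/4$ whenever $|\arg t|\le1/8$. Thus $\hat u$ extends analytically to this sector, with
$$|\hat u(t)|\le K|t|^{-1}e^{-\mu|t|/4}.$$
Hence $\hat u$, $\hat u\cos\mu t$ and $\hat u\sin\mu t$ belong to $\mathcal E$. For real $t>0$, $\hat u(t)$ is real and $|\hat u(t)|\le Ke^{-\mu t/4}$.

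*Step 2: an equation for the Fourier transform.* Put $m_k=\int\sigma^{-k}dH$. The functions $\omega=Lu$ and $W$ are bounded on $(0,\infty)$. If $a\ne0$, (14) therefore shows that $q(\mu-x)$ is bounded. Fatou's lemma as $x\downarrow0$ then gives $m_1<\infty$, and so $\|q'\|_1\le Km_1<\infty$. If $a=0$, all terms below with the factor $a$ are omitted.

In either case $w=a\,\partial_\mu q+b\,\partial_\theta q$ is integrable. Its distribution function is $-aq(z)-bW(z-\mu)$, so $Lw=\omega$. Hence $v=u-w$ satisfies $\mathcal Lv=0$. Put
$$S(t)=t^2B(t),\qquad g(t)=t^{-1}\hat u(t)\sin\mu t+aR(t).$$
From $\hat w=e^{i\mu t}\{-aS+it(aR+b\,\partial_\theta B)\}$ we obtain
$$R_v=\hat u\cos\mu t+aS,\qquad B_v=-g-b\,\partial_\theta B. \tag{16}$$
By (6), $T(\partial_\theta B)(t)=R(\rho t)$. Lemma 2, applied at the point $t/\rho$, now gives
$$AR_v(t)+bR(t)=-Tg(t/\rho). \tag{17}$$

*Step 3: all terms belong to $\mathcal E$.* By (16), (17) and the decay of $\hat u$,
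$$\big|a\{AS(t)+TR(t/\rho)\}+bR(t)\big|\le Ke^{-\mu t/8},\qquad t>0.$$
Suppose from now on that $(a,b)\ne(0,0)$. Note that $\int_0^\infty t^{k-1}e^{-t^2/2}dt\ge1$ for all integers $k\ge1$.

If $a=0$, integration against $t^{k-1}$ gives $m_k\le Kk!\,(8/\mu)^k$. If $a\ne0$, then $AS\ge0$ implies
$$\sqrt{\pi/2}\int\sigma^{-1}e^{-\sigma^2t^2/(2\rho^2)}dH=TR(t/\rho)\le K\{R(t)+e^{-\mu t/8}\}.$$
The same integration gives $m_{k+1}\le K\rho^{-k}\{m_k+k!\,(8/\mu)^k\}$, and we know that $m_1<\infty$.

In both cases $m_k\le e^{Kk^2}$. On the sector, $|t|^k|e^{-s^2t^2/2}|\le(2k)^{k/2}s^{-k}$ for $s>0$. So (6) shows that $R$, $DR$ and $S$ belong to $\mathcal E$. Therefore $R_v$ and $tg$ do too.

*Step 4: comparison as $k\to\infty$.* Rescaling $y$ in the definition of $T$ gives
$$Tf(t)=\int_0^\infty(tf)\big(t\sqrt{1+y^2}\big)\frac{dy}{\sqrt{1+y^2}},$$
where $tf$ denotes the function $t\mapsto tf(t)$. Hence, for $k\ge1$,
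$$|Tf|_k\le2|tf|_k,\qquad|DTf|_k\le2|D(tf)|_k. \tag{18}$$
By (7), $TB(t)\ge(\theta/2)R(t\cos(\theta/2))$. With (18), this gives $|R|_{k+1}\le K\cos^k(\theta/2)\,|S|_k$. By Lemma 3(i),
$$|R|_{k+1}+|DR|_k=o(|S|_k). \tag{19}$$

Apply $D$ to (17). By (18) and Lemma 3(i) and (iii),
$$|R_v-b\lambda DR|_k\le Kk^{-1}|R_v|_k+Kk^2\rho^k\big(|\hat u|_k+|a|\,|R|_{k+1}\big).$$
By Lemma 3(ii) and (16), $|\hat u|_k\le Kk^2(|R_v|_k+|a|\,|S|_k)$. Since $\rho<1$, we conclude that
$$|R_v-b\lambda DR|_k=o\big(|R_v|_k+|a|\,|S|_k\big). \tag{20}$$

By (6), both $S$ and $-DR$ are nonzero functions of the form required in Lemma 3(iv).

If $a\ne0$, then (19) and (20) give $|R_v|_k=o(|S|_k)$. But $R_v=aS$ on $\Lambda$ by (16). So $\sup_\Lambda t^kS=o(|S|_k)$, contrary to Lemma 3(iv).

If $a=0$ and $b\neq0$, then (20) gives $|R_v-b\lambda DR|_k=o(|DR|_k)$. Now $R_v=0$ on $\Lambda$. So $\sup_\Lambda t^k|DR|=o(|DR|_k)$, again contrary to Lemma 3(iv).

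This proves Proposition 1 and part (i) of Theorem 2. ∎

### B.4 Proof of part (ii)

*The case $\lambda=0$.* Let $H_s$ be the restriction of $H$ to $(s,\infty)$. Keep $\mu$ and $\lambda$, and set
$$\tilde H=H-H_s,\qquad\tilde p\tilde F_0=pF_0+Q_{0,0,H_s}.$$
Then $\tilde p-p=H(s,\infty)>0$, whereas
$$\|F_{\tilde\eta}-F_\eta\|=\|Q_{0,0,H_s}-Q_{\mu,0,H_s}\|\le|\mu|\,H(s,\infty)/s.$$
Letting $s\to\infty$ disproves stability.

*The case $\lambda\ne0$.* By reflection, assume $\lambda>0\ge\mu$. Put $w=\partial_\theta q$, which is integrable with integral zero. Extend functions $y\in L^1(0,\infty)$ by zero to the negative axis. The equation
$$y(x)-\tfrac12E\{y(Cx)+y(Cx+2\mu)\}=\mathcal Lw(x),\qquad x>0,$$
has a solution in $L^1(0,\infty)$, since the averaging operator has norm at most $\rho<1$. Put $u(z)=y(|z|+\mu)$. This function is even and integrable, and because $\mu\le0$, the left side above equals $\mathcal Lu(x)$. So $v=u-w$ satisfies $\mathcal Lv=0$.

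Fix $\delta>0$, and let $f_0$ be the null density. By Lemma 2 and the full support of $H$, there is a bounded function $\zeta$ with
$$\Big\|v-\int f_{\rm SN}(\cdot\,;\mu,\lambda,\sigma)\,\zeta(\sigma)\,dH\Big\|_1<\delta.$$
Since $f_0>0$, there is a bounded even function $\xi$ with $\|u-\xi pf_0\|_1<\delta$. As $\int u=\int v$, we can add a constant to $\xi$ so that $\int\xi pf_0=\int\zeta\,dH$ and $\|u-\xi pf_0\|_1<3\delta$.

For small $s>0$, define a parameter $\tilde\eta$ by
$$\tilde\mu=\mu,\qquad\tilde\theta=\theta+s,\qquad\tilde p\tilde f_0=(1-s\xi)pf_0,\qquad d\tilde H=(1+s\zeta)\,dH.$$
The $L^1$ derivative of the mixture density at $s=0$ is within $4\delta$ of $-u+v+w=0$. Hence $\|F_{\tilde\eta}-F_\eta\|\le4\delta s+o(s)$, while $|\tilde\lambda-\lambda|\ge s$. Since $\delta$ is arbitrary, stability fails. ∎

## Appendix C: Proof of Theorem 3

For $\lambda>0$, the bound with $r=1$ follows from Theorem 2(i). Let $\lambda=0$, so that $F_1$ is normal exactly when $G$ is a point mass.

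Take any sequence $\eta_n$ in the normal-null model with $\varepsilon_n=\|F_{\eta_n}-F_\eta\|\to0$. By Theorem 1, $(p_n,\mu_n,\theta_n)\to(p,\mu,0)$. The operators $L_n$ are defined for $\theta_n\ge0$, and their limit is
$$L\nu(x)=\tfrac12\{\nu(-\infty,\mu-x)-\nu(\mu+x,\infty)\}.$$
As in (12), for any finite measures $H_n'$ on $(0,\infty)$,
$$\big|L_n\{(p_n-p)\Phi+Q_{\mu_n,\theta_n,H_n'}-Q\}\big|\le2\varepsilon_n. \tag{21}$$

*If $G$ is not a point mass,* take $H_n'=H$ and $e_n=(p_n-p,\ \mu_n-\mu,\ \theta_n)$. Expansion (13) remains valid.

*If $G$ is a point mass at $s$,* let $H_n'$ put mass $1-p$ at the point $s_n$ for which $s_nX_{\theta_n}$ has variance $s^2$. Put $\bar\mu_n=\mu_n+s_n\sqrt{2/\pi}\sin\theta_n$ and $e_n=(p_n-p,\ \bar\mu_n-\mu,\ \theta_n^3)$. By (3),
$$\mu_n+s_nX_{\theta_n}=\bar\mu_n+s_nU_2\cos\theta_n+s_n(|U_1|-E|U_1|)\sin\theta_n.$$
Replacing $|U_1|-E|U_1|$ by a centered normal variable of the same variance turns this law into $\mathcal N(\bar\mu_n,s^2)$. Integrate out $U_2$ and expand both distribution functions to third order in the last summand. This gives, uniformly in $z$,
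$$\Pr(\mu_n+s_nX_{\theta_n}\le z)-F_1(z)=-(\bar\mu_n-\mu)F_1'(z)-\kappa\theta_n^3F_1'''(z)+o(|e_n|), \tag{22}$$
where $\kappa=s^3E(|U_1|-E|U_1|)^3/6>0$.

We claim that $|e_n|=O(\varepsilon_n)$ in both cases. Otherwise, along a subsequence, $\varepsilon_n/|e_n|\to0$ and $e_n/|e_n|\to(a_0,a,b)\ne0$. Dividing (21) by $|e_n|$ and using (13) or (22), we get
$$\tfrac12a_0\{\Phi(\mu-x)-\Phi(-\mu-x)\}=\psi(x),\qquad x>0,$$
where, in the two cases respectively,
$$\psi(x)=\int\Big(\frac a{\sigma\sqrt{2\pi}}+\frac b\pi\Big)e^{-x^2/(2\sigma^2)}dH,\qquad\psi(x)=(1-p)(aF_1'+b\kappa F_1''')(\mu+x).$$

Both sides extend analytically to $|\arg x|<\pi/4$. On the curve $\operatorname{Re}x^2=1$ in this sector, $\psi'$ grows at most polynomially. The derivative of the left side is $-a_0\phi(\mu)e^{-x^2/2}\sinh\mu x$, which grows exponentially there unless $a_0=0$. Hence $a_0=0$ and $\psi=0$.

In the first case, uniqueness of Laplace transforms gives $a/(\sigma\sqrt{2\pi})+b/\pi=0$ for $H$-almost every $\sigma$. Since $H$ is not concentrated at one point, $a=b=0$. In the second case, $F_1'$ and $F_1'''$ are linearly independent, so again $a=b=0$. This contradiction proves the claim.

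The stated bound follows, because $\|Q_n-Q\|\le\varepsilon_n+|p_n-p|$ and, in the second case, $|\mu_n-\mu|\le|\bar\mu_n-\mu|+K\theta_n$.

Finally, let $F_1$ be normal. Take $\theta_n\downarrow0$, $p_n=p$ and $H_n=H_n'$, and choose $\mu_n$ so that $\bar\mu_n=\mu$. Then (22) gives $\varepsilon_n=O(\theta_n^3)$, while $|\mu_n-\mu|$ and $\lambda_n$ are both of exact order $\theta_n$. So the exponent 3 cannot be lowered. ∎
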